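# A Short Analysis of Randomized Rounding for the Covering Steiner Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the covering Steiner problem we are given an edge-weighted graph and $m$ groups of vertices, and we seek a cheapest tree containing a prescribed number of vertices from each group. Konjevod, Ravi and Srinivasan gave a randomized $O(\log N\log(mK))$-approximation for the case where the graph is a tree. Here $N$ is the largest group size and $K$ is the largest requirement.

We give a short, elementary proof of their theorem. One ordering of the terminals bounds the second moment of a group's coverage, and Bernoulli's inequality then shows that a small fractional power of the group's deficit decays geometrically in expectation. The argument shows that their basic algorithm already achieves the ratio $O(\log N\log m)$ on trees, which Gupta and Srinivasan obtained with a more elaborate algorithm.

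## 1 Introduction

### 1.1 Problem statement

An instance of the *covering Steiner problem* consists of a connected graph $G=(V,E)$ on $n$ vertices with nonnegative rational edge costs, *groups* $g_1,\ldots,g_m\subseteq V$, and integer *requirements* $k_i$ with $1\le k_i\le |g_i|$. (A group with requirement zero can be discarded.) A subtree of $G$ is *feasible* if it contains at least $k_i$ vertices of $g_i$ for every $i$. We write $OPT$ for the least cost of a feasible subtree, and put

$$N=\max_i|g_i|,\qquad K=\max_i k_i,\qquad L=1+\ln N.$$

Members of groups are called *terminals*.

### 1.2 Notation and terminology

In a rooted tree, $p(v)$ is the parent of $v$, and $c_v$ is the cost of the edge from $v$ to $p(v)$. The set $V_v$ consists of $v$ and its descendants, and $u\wedge v$ is the lowest common ancestor of $u$ and $v$. For a vector $x$ indexed by vertices, $x(S)=\sum_{v\in S}x_v$. Logarithmic factors inside $O(\cdot)$ are taken to be at least 1.

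### 1.3 Assumptions

Until Section 5, **the graph $G$ is a tree**. We also make two standard assumptions that lose no generality.

1. The tree is rooted at a vertex $\rho$ of some optimal solution.
2. The groups are disjoint sets of leaves, and none contains $\rho$.

For the first, run the algorithm from every root and return the cheapest feasible result, or all of $G$ if there is none. For the second, replace each member $v$ of each group by a new leaf attached to $v$ at cost zero. This preserves $m$, $N$, $K$ and $OPT$.

### 1.4 Special cases and earlier work

Taking $V$ as the only group gives the $k$-MST problem, which dynamic programming solves exactly on trees. Taking $K=1$ gives the group Steiner problem. For the latter, Garg, Konjevod and Ravi [5] introduced the rounding procedure used below and proved the ratio $O(\log N\log m)$ on trees.

For arbitrary requirements, the main theorem of Konjevod, Ravi and Srinivasan [9, Theorem 3.4] gives the ratio $O(\log N\log(mK))$ on trees; see also Even, Kortsarz and Slany [3]. The proof in [9] bounds a correlation sum by analyzing an auxiliary nonlinear program. It then applies Janson's inequality and sums the resulting tail bounds to estimate the expected unmet requirement.

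Gupta and Srinivasan [6] removed the dependence on $K$ by combining this randomized rounding with threshold rounding. Im, Nagarajan and van der Zwaan [8] reached the same ratio with a relaxation strengthened by knapsack-cover inequalities. Both build on the probabilistic analysis of [9]. Recently Belgi and Nutov [2], extending work of Hajiaghayi and Yun [7], obtained $O(\log\min\{n,m\}\log m)$ on general graphs through submodular orienteering. That bound does not imply the tree bounds above when the groups are small.

### 1.5 Results

We prove that on trees the first algorithm of [9], run for $O(\log N\log m)$ phases, finds a feasible solution of cost $O(\log N\log m)\cdot OPT$ with probability at least $1/2$ (Theorem 3.2). This contains the main theorem of [9] and the improvement in [6].

The complete proof is in Sections 2 and 3, and its only outside ingredient is that linear programs can be solved in polynomial time. It needs no Janson inequality, auxiliary optimization problem, depth reduction, scaling or threshold rounding. It has two steps.

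* We bound the second moment of a group's coverage by listing its terminals in the order in which they branch off a leaf-to-root path. The resulting sum telescopes.
* We follow the quantity $r^{1/L}$, where $r$ is the group's unmet requirement. It starts below $\mathrm e$, it is at least 1 until the group is satisfied, and each phase shrinks its expectation by a factor $1-\frac{3}{4L}$.

The relaxation and the algorithm are those of [9]. Our second-moment bound is a variant of their correlation bound [9, Theorem 3.2] with a shorter proof, and its closing use of concavity is theirs. The logarithmic sum in that proof is familiar from greedy covering (see, e.g., [1]).

Second moments are a classical tool for percolation on trees [10]. Rothvoß [11] used them in place of Janson's inequality for unit requirements, with a loss proportional to the depth. Bounding the indicator of a miss by a quadratic is also a known device; see, e.g., [7]. Our contributions are the ordering argument and the use of a fractional moment of the deficit, which we have not seen applied to this problem.

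Sections 4 and 5 recover the other two approximation guarantees of [9]. They are not needed for the main theorem.

## 2 The linear relaxation

Suppose that a subtree $T$ containing $\rho$ has already been bought. Let

$$g_i'=g_i\setminus V(T),\qquad r_i=\max\{0,\;k_i-|g_i\cap V(T)|\}.$$

We call $r_i$ the *deficit* of group $i$. We write the relaxation of [9] for the remaining problem with one variable for each vertex:

$$\text{minimize}\quad \sum_{v\ne\rho}c_vx_v$$

subject to

$$x_\rho=1,\qquad 0\le x_v\le x_{p(v)}\quad\text{for all } v\neq\rho, \tag{2.1}$$

$$x(g_i')=r_i\quad\text{for all } i, \tag{2.2}$$

$$x(g_i'\cap V_v)\le r_i\,x_v\quad\text{for all } i \text{ and } v. \tag{2.3}$$

**Lemma 2.1.** *For every $T$, this program is feasible and has value at most $OPT$.*

*Proof.* An optimal tree through $\rho$ contains at least $r_i$ members of $g_i'$. Choose exactly $r_i$ of them for each $i$, and let $x$ be the indicator vector of $\rho$, the chosen terminals and their ancestors. Then $x$ has cost at most $OPT$ and satisfies (2.1). It satisfies (2.2) because the groups are disjoint sets of leaves. If $x_v=1$, then (2.3) follows from (2.2). If $x_v=0$, both sides of (2.3) vanish. $\square$

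## 3 The main algorithm

Start with $T=\{\rho\}$. A *phase* consists of three steps.

1. Find an optimal solution $x$ of the relaxation for the current $T$.
2. Grow a random subtree $R$ downward from $\rho$. Whenever a vertex $u$ is in $R$, each child $v$ of $u$ joins $R$ independently with probability $x_v/x_u$.
3. Replace $T$ by $T\cup R$.

A vertex $u$ with $x_u=0$ never joins $R$, so step 2 is well defined. (In [9], edges already bought are given cost zero in later phases. The analysis applies equally with this convention.)

Multiplying the probabilities along the path from $\rho$ to $v$ gives $\Pr[v\in R]=x_v$. By Lemma 2.1, each phase therefore has expected cost at most $OPT$.

Next let $x_u,x_v>0$. Both $u$ and $v$ are reached exactly when $u\wedge v$ is reached and the two edge-disjoint paths from $u\wedge v$ to $u$ and to $v$ are both taken. Hence

$$\Pr[u,v\in R]=x_{u\wedge v}\cdot\frac{x_u}{x_{u\wedge v}}\cdot\frac{x_v}{x_{u\wedge v}}=\frac{x_ux_v}{x_{u\wedge v}}. \tag{3.1}$$

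This includes the case $u=v$. The following statement is all that we need to know about coverage.

**Theorem 3.1.** *Suppose that group $i$ has deficit $r_i>0$ at the start of a phase, and let $Z=|g_i'\cap V(R)|/r_i$. Then $\mathbf E[Z]=1$ and $\mathbf E[Z^2]\le L$.*

### 3.1 Proof of Theorem 3.1

Write $r=r_i$ and $S=\{v\in g_i' : x_v>0\}$. By (2.2) we have $x(S)=r$, so $\mathbf E[Z]=1$.

Fix $u\in S$. List the members of $S$ as $v_1=u,v_2,\ldots,v_{|S|}$ in order of nonincreasing depth of $u\wedge v_j$, and set $s_j=x_{v_1}+\cdots+x_{v_j}$. The terminals $v_1,\ldots,v_j$ all lie in $V_{u\wedge v_j}$, so (2.3) gives $s_j\le r\,x_{u\wedge v_j}$. Also, for $j\ge2$,

$$\frac{x_{v_j}}{s_j}=1-\frac{s_{j-1}}{s_j}\le\ln\frac{s_j}{s_{j-1}}.$$

Since $s_1=x_u$ and $s_{|S|}=r$, it follows that

$$\sum_{v\in S}\frac{x_v}{r\,x_{u\wedge v}}\;\le\;\sum_{j}\frac{x_{v_j}}{s_j}\;\le\;1+\ln\frac{r}{x_u}.$$

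Now average over $u$ with the weights $x_u/r$, which sum to 1. By (3.1) and the concavity of the logarithm,

$$\mathbf E[Z^2]=\sum_{u\in S}\frac{x_u}{r}\sum_{v\in S}\frac{x_v}{r\,x_{u\wedge v}}\;\le\;1+\sum_{u\in S}\frac{x_u}{r}\ln\frac{r}{x_u}\;\le\;1+\ln|S|\;\le\;L.\qquad\square$$

### 3.2 Analysis

Fix a group $i$ and a phase, and condition on all earlier phases. Let $r$ and $r'$ be the group's deficits before and after this phase. If $r>0$, then $r'=r\max\{0,1-Z\}$, with $Z$ as in Theorem 3.1.

For every $z\ge0$,

$$\max\{0,1-z\}^{1/L}\le\Bigl(1-\frac{z}{2L}\Bigr)^2. \tag{3.2}$$

Indeed, for $z\ge 1$ the left side is zero. For $z<1$, Bernoulli's inequality (with exponent $1/L\le 1$) bounds the left side by $1-z/L$, which is at most the right side.

Substituting $Z$ in (3.2) and using Theorem 3.1, we obtain

$$\mathbf E\bigl[(r')^{1/L}\bigr]\le r^{1/L}\Bigl(1-\frac{\mathbf E[Z]}{L}+\frac{\mathbf E[Z^2]}{4L^2}\Bigr)\le r^{1/L}\Bigl(1-\frac{3}{4L}\Bigr). \tag{3.3}$$

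The inequality between the two ends of (3.3) also holds when $r=0$, since then $r'=0$.

Let $r_i(t)$ be the deficit after $t$ phases. It is a nonnegative integer, and $r_i(0)^{1/L}\le N^{1/L}\le\mathrm e$. Markov's inequality and $t$ applications of (3.3) give

$$\Pr[r_i(t)\ge1]\;\le\;\mathbf E\bigl[r_i(t)^{1/L}\bigr]\;\le\;\mathrm e\cdot\mathrm e^{-3t/(4L)}.$$

Take $t=\lceil\frac43L\ln(12m)\rceil$. By a union bound over the groups, $T$ is infeasible after $t$ phases with probability at most $\mathrm e/12<1/4$. Its expected cost is at most $t\cdot OPT$, so its cost exceeds $4t\cdot OPT$ with probability at most $1/4$. Each phase solves one linear program of polynomial size. We have proved the following.

**Theorem 3.2.** *For the covering Steiner problem on trees, the algorithm above runs in polynomial time and, with probability at least $1/2$, returns a feasible tree of cost at most*

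$$4\Bigl\lceil\tfrac43(1+\ln N)\ln(12m)\Bigr\rceil\cdot OPT=O(\log N\log m)\cdot OPT.$$

*In particular, it achieves the ratio $O(\log N\log(mK))$.*

## 4 Large requirements

For large $K$, a second algorithm is given in [9, Theorem 4.1]. Its ratio on trees is $O(B)$, where

$$B=\frac{\log N\,\log^2m}{\log(2\log N\log m/\log K)}.$$

We take logarithms to base 2 here, and assume $m,K\ge2$ so that $B$ is defined. We show that this guarantee needs no second rounding scheme.

Put $q=\max\{m,\log N\}$. The denominator of $B$ lies between $1$ and $\log(2q^2)\le 3\log q$.

If $q=m$, then $B\ge\frac13\log N\log m$, and Theorem 3.2 suffices.

Otherwise $q=\log N>m\ge2$. Then $q/\log q\ge m/(2\log m)$, so

$$B\ge\frac{q\log^2m}{3\log q}\ge\frac m6.$$

In this case it is enough to achieve the ratio $m$. For each group separately, compute a cheapest subtree through $\rho$ that meets its requirement. The usual dynamic program does this: for every vertex $v$ and count $a$, it finds a cheapest subtree with top vertex $v$ and exactly $a$ members of the group, merging the children of $v$ one at a time. Each of the $m$ trees costs at most $OPT$, and their union is feasible.

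**Corollary 4.1.** *On trees with $m,K\ge2$, the cheaper of this union and the output of Theorem 3.2 costs $O(B)\cdot OPT$ with probability at least $1/2$.*

## 5 Extensions

### 5.1 General metrics

As in [9], a tree embedding carries the result to general graphs. We use the theorem of Fakcharoenphol, Rao and Talwar.

**Theorem 5.1** ([4]). *Given an $n$-point metric $(V,d)$, one can sample in polynomial time an edge-weighted tree containing $V$ whose path metric $d'$ satisfies $d'(u,v)\ge d(u,v)$ and $\mathbf E[d'(u,v)]\le\alpha\, d(u,v)$ for all $u,v\in V$, where $\alpha=O(\log n)$.*

Let $G$ be connected with positive costs, and sample such a tree for its shortest-path metric. Replacing each edge of an optimal solution by the corresponding tree path shows that the optimum in the sampled tree has expectation at most $\alpha\cdot OPT$. That optimum is therefore at most $2\alpha\cdot OPT$ with probability at least $1/2$.

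Apply Theorem 3.2 to the sampled tree. Traverse the solution depth first, and join consecutively visited vertices of $V$ by shortest paths in $G$. This gives a connected subgraph of $G$ that meets all requirements and costs at most twice as much as the tree solution. Return a spanning tree of this subgraph.

**Corollary 5.2.** *On connected graphs with positive edge costs, a covering Steiner tree of cost $O(\log n\log N\log m)\cdot OPT$ can be found in polynomial time with probability at least $1/4$.*

In each of these results, keeping the best of $O(\log(1/\delta))$ independent runs reduces the failure probability to $\delta$.
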